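# Multiscale acceleration of the regularized Newton method and its global performance on nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the global complexity bounds of Nesterov and Polyak for functions with Lipschitz continuous Hessian. Up to a logarithmic factor, at the cost of one approximate second-order stationary point we compute a long sequence of such points whose gradients cancel on all scales. For general nonconvex functions, this improves the rate of convergence of Goldstein's stationarity measure from $O(k^{-2/3})$ to $\tilde O(k^{-7/9})$. If the residual of the objective is dominated by its derivative along an unknown $\nu$-Hölder vector field, the rate $O(k^{-2})$ improves to $\tilde O(k^{-\min\{2+3\nu,\,7/2\}})$. Thus the optimal convex exponent is reached already at $\nu=\frac12$. We prove that both estimates are optimal for deterministic methods up to logarithmic factors.

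**Key words.** Nonconvex optimization – Newton method – Acceleration – Global complexity bounds – Lower complexity bounds

## 1. Introduction

**Motivation.** Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where the Hessian of $f$ is Lipschitz continuous with constant $L$. Nesterov and Polyak [18, Theorem 1] proved that $k$ steps of the cubically regularized Newton method produce a point $x$ with

$$\|f'(x)\|\le O(Lr^2),\qquad f''(x)\succeq -O(Lr)I,\qquad r=\Big(\frac{f(x_0)-f^*}{Lk}\Big)^{1/3}. \tag{1.1}$$

They also obtained $f(x_k)-f^*=O(k^{-2})$ for star-convex functions, for gradient dominated functions of degree one, and for nonlinear transformations of convex functions. In all three cases there is a bounded vector field $w$ on the initial level set such that

$$f(x)-f^*\le\langle f'(x),w(x)\rangle. \tag{1.2}$$

This is a one-point form of Hanson's invexity [10]. The later work closest to our subject falls into three groups.

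- *Stationary points.* The rate $k^{-2/3}$ for the gradient in (1.1) cannot be improved in high dimension [3]. A standard relaxed criterion, going back to Goldstein [9, 20], is
$$\gamma_\delta(x)=\inf\big\{\|g\|:\ g\in\operatorname{conv}\{f'(y):\|y-x\|\le\delta\}\big\}.$$
For fixed $\delta>0$, the best dimension-free rate known to us is again $k^{-2/3}$. It follows from (1.1), and Cutkosky, Mehta and Orabona [6] attain it for smooth functions by a first-order scheme.

- *Convex functions.* Here the optimal rate for the residual is $k^{-7/2}$. See [16, 14, 4] for methods and [2] for the lower bound.

- *Structured nonconvex functions.* First-order methods have been accelerated on star-convex and quasar-convex functions [11, 15], where $w(x)$ is proportional to $x-x^*$. High-order schemes without acceleration are studied on such classes in [13, 1]. Gradient methods for transformations of convex functions are analyzed in [7].

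Since individual gradients cannot be made smaller than in (1.1), we make them cancel. Our main result, Theorem 1, needs no structural assumption on $f$. In $\tilde O(k)$ calls of the oracle it gives of order $k$ points, *each* satisfying (1.1). Moreover, on these points the average of $\langle f'(x),w(x)\rangle$ is much smaller than (1.1) suggests, simultaneously for *all* sufficiently regular fields $w$. This has two consequences:

$$\gamma_\delta(x)\le\tilde O(k^{-7/9})\quad\text{for every } f \text{ bounded below},$$

$$f(x)-f^*\le\tilde O\big(k^{-\min\{2+3\nu,\ 7/2\}}\big)\quad\text{if (1.2) holds with a bounded } \nu\text{-Hölder field}.$$

The method knows neither $w$ nor $\nu$. We show that all these exponents are optimal.

Several ingredients come from earlier work. Serious and null steps are used as in Wolfe's conjugate subgradient method [19]; see also [20]. Bisection as a substitute for convexity appears in [11], and it is applied to a Moreau envelope in [15]. Choosing displacements by an online learning rule is the idea of [6]. Dyadic decompositions, and the special role of the Hölder exponent $\frac12$, are familiar in online learning; see [8] and, for moving comparators, [21, 12].

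**Contents.** Section 2 introduces the search step and the multiscale rule for its directions. Section 3 contains the method and the results for general nonconvex functions. Section 4 treats the classes defined by (1.2). In Section 5 we implement the search step, and in Section 6 we prove the lower bounds. Section 7 compares the estimates and lists their limitations.

**Notation.** We use the Euclidean norm for vectors and the spectral norm for matrices. One *call* of the oracle at $x$ returns $f(x)$, $f'(x)$ and $f''(x)$. We put

$$f^*=\inf f,\qquad \mathcal L=\{x: f(x)\le f(x_0)\},\qquad \bar\nu=\max\{\nu,\tfrac12\}\quad\text{for }\nu\in[0,1].$$

Constants in $O(\cdot)$ are absolute unless stated otherwise. The symbol $\tilde O(\cdot)$ also hides logarithmic factors. No upper bound depends on $n$.

## 2. Regularized steps along multiscale directions

The following assumption is in force throughout.

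**Assumption 1.** *We have $f^*>-\infty$, and $\|f''(x)-f''(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.*

Denote $q_x(h)=f(x)+\langle f'(x),h\rangle+\frac12\langle f''(x)h,h\rangle$. By [18, Lemma 1],

$$\|f'(x+h)-q_x'(h)\|\le\tfrac L2\|h\|^2,\qquad |f(x+h)-q_x(h)|\le\tfrac L6\|h\|^3. \tag{2.1}$$

Our basic operation explores a tube of radius $2r$ around a segment $[x,x+d]$, which may be much longer than $r$.

**Proposition 1.** *For any $x,d\in\mathbb R^n$ and $r>0$, a deterministic procedure computes a point $z=S_r(x,d)$ with*

$$f(z)\le f(x),\qquad\|z-x\|\le\|d\|+2r, \tag{2.2}$$

*and declares the step either* serious *or* null. *After a serious step, $f(z)\le f(x)-Lr^3$. After a null step,*

$$\|f'(z)\|\le 11Lr^2,\qquad f''(z)\succeq-6LrI,\qquad\langle f'(z),d\rangle\ge-4Lr^3. \tag{2.3}$$

*The procedure makes $O(\ell\ln\ell)$ calls, where $\ell=2+\ln(1+\|d\|/r)$.*

The proof is given in Section 5.

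We now choose the directions. Fix $N=2^J$, where $J\ge0$ is an integer. A *dyadic interval* is a subset of $\{1,\dots,N\}$ of the form $\{(i-1)2^j+1,\dots,i2^j\}$ with $0\le j\le J$. Let $I_j(t)$ be the dyadic interval of length $2^j$ containing $t$. Starting from $z_0\in\mathcal L$, define for $t=1,\dots,N$

$$
\begin{gathered}
d_t=-\frac1{(J+1)Lr}\sum_{j=0}^J\ \sum_{i\in I_j(t),\ i<t}g_i,\qquad z_t=S_r(z_{t-1},d_t),\\[2pt]
g_t=f'(z_t)\ \text{ after a null step},\qquad g_t=0\ \text{ after a serious step}.
\end{gathered}\tag{2.4}
$$

All points $z_t$ belong to $\mathcal L$. Put

$$G_I^t=\sum_{i\in I,\ i\le t}g_i,\qquad \Phi_t=\frac1{J+1}\sum_I\|G_I^t\|^2,$$

where the last sum is over all dyadic intervals.

**Lemma 1.** *For $1\le t\le N$ we have $\Phi_t\le129L^2r^4t$ and $\|z_t-z_{t-1}\|\le12r\sqrt t$.*

*Proof.* The index $t$ belongs to exactly $J+1$ dyadic intervals, and $-Lrd_t$ is the mean of the corresponding vectors $G_I^{t-1}$. Hence, by (2.3),

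$$\Phi_t-\Phi_{t-1}=-2Lr\langle g_t,d_t\rangle+\|g_t\|^2\le(8+121)L^2r^4.$$

Since $\Phi_0=0$, the first bound follows. By convexity of the squared norm, $\|Lrd_t\|^2\le\Phi_{t-1}$. Therefore

$$\|z_t-z_{t-1}\|\le\|d_t\|+2r\le r\big(\sqrt{129(t-1)}+2\big)\le r\sqrt{133\,t}.\qquad\square$$

**Lemma 2.** *Let $\nu\in[0,1]$, and let a field $w:\mathcal L\to\mathbb R^n$ satisfy*

$$\|w(x)\|\le D,\qquad\|w(x)-w(y)\|\le H\|x-y\|^\nu\qquad(x,y\in\mathcal L,\ x\ne y). \tag{2.5}$$

*Then for every $s=2^m\le N$,*

$$\sum_{t=1}^s\langle g_t,w(z_t)\rangle\le12(J+1)Lr^2\sqrt s\,\big[D+H(12r\sqrt s)^\nu s^{\bar\nu}\big].$$

*Proof.* Consider the dyadic intervals $I\subseteq\{1,\dots,s\}$. For the whole interval put $c_I=w(z_1)$. For any other one put

$$c_I=w(z_{\min I})-w(z_{\min I^+}),$$

where $I^+$ is the dyadic interval of double length containing $I$. Then $w(z_t)=\sum_{I\ni t}c_I$ for $t\le s$. Consequently,

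$$\sum_{t=1}^s\langle g_t,w(z_t)\rangle=\sum_I\langle G_I^s,c_I\rangle\le\big[(J+1)\Phi_s\big]^{1/2}\Big[\sum_I\|c_I\|^2\Big]^{1/2}. \tag{2.6}$$

Let $\rho=12r\sqrt s$. For $j<m$ there are $s2^{-j}$ intervals of length $2^j$, and Lemma 1 gives $\|c_I\|\le H(2^j\rho)^\nu$ for each of them. Since $2^{j(2\nu-1)}\le s^{2\bar\nu-1}$, we obtain

$$\sum_I\|c_I\|^2\le D^2+sH^2\rho^{2\nu}\sum_{j=0}^{m-1}2^{j(2\nu-1)}\le(J+1)\big(D+H\rho^\nu s^{\bar\nu}\big)^2.$$

Substitute this estimate and the bound on $\Phi_s$ into (2.6). $\square$

## 3. General convergence results

Lemma 2 is informative when many steps are null. If most steps are serious, the decrease of $f$ pays for the work done, and we can start again.

> **Multiscale Newton method** $(3.1)$
>
> **Initialization:** Choose $x_0\in\mathbb R^n$, $r>0$ and $N=2^J$. Set $z_0=x_0$.
>
> **Cycle.** For $t=1,\dots,N$:
>
> **1.** Compute $d_t$, $z_t$ and $g_t$ by (2.4).
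>
> **2.** If more than $t/2$ of the first $t$ steps of this cycle are serious, interrupt it and begin a new cycle from $z_0:=z_t$.
>
> **Output:** The points $z_1,\dots,z_N$ of the first uninterrupted cycle.

The process is monotone in $f$. Denote by $\mathcal N_s$ the set of indices $t\le s$ of null steps in the output cycle.

**Theorem 1.** *Under Assumption 1, method (3.1) has the following properties.*

1. *It stops after at most*
$$N+\frac{2(f(x_0)-f^*)}{Lr^3} \tag{3.2}$$
*steps. Each step needs $O((J+2)\ln(J+2))$ calls.*

2. *For every $s\le N$ we have $|\mathcal N_s|\ge s/2$. For every $t\in\mathcal N_N$,*
$$\|f'(z_t)\|\le11Lr^2,\qquad f''(z_t)\succeq-6LrI.$$

3. *For every $s=2^m\le N$, every $\nu\in[0,1]$ and every field satisfying (2.5),*
$$\frac1{|\mathcal N_s|}\sum_{t\in\mathcal N_s}\langle f'(z_t),w(z_t)\rangle\le\frac{24(J+1)Lr^2}{\sqrt s}\,\big[D+H(12r\sqrt s)^\nu s^{\bar\nu}\big]. \tag{3.3}$$

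*Proof.* There are at most $(f(x_0)-f^*)/(Lr^3)$ serious steps, and they form more than half of each interrupted cycle. This proves (3.2). The cost of a step follows from Proposition 1, since $\|d_t\|\le12r\sqrt N$. Item 2 follows from the interruption rule and (2.3). Item 3 follows from Lemma 2 and the bound $|\mathcal N_s|\ge s/2$. $\square$

Take $r$ as in (1.1). For $N=1$ we recover the estimate of [18, Theorem 1] up to an absolute constant. But (3.2) does not exceed $3k$ for any $N\le k$. Thus the additional conclusion (3.3) costs only a logarithmic factor.

Already constant fields give a better rate of convergence.

**Theorem 2.** *Let $f(x_0)-f^*\le\Delta$, and let $\epsilon,\delta>0$ satisfy $\kappa\equiv\big(L\delta^2/(6\epsilon)\big)^{2/7}\ge1$. Let $N=2^J$ be the largest power of two not exceeding $\kappa$, and let*

$$r^2=\frac{\epsilon\sqrt N}{24(J+1)L}.$$

*Then method (3.1) ensures $\gamma_\delta(z_1)\le\epsilon$, and its number of calls is*

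$$O\Big(\Big(1+\frac\Delta{\epsilon\delta}\Big)\kappa\ln^3(\kappa+1)\Big)=\tilde O\Big(\frac{(\Delta+\epsilon\delta)\,L^{2/7}}{\delta^{3/7}\epsilon^{9/7}}\Big). \tag{3.4}$$

*Proof.* Apply (3.3) with $s=N$ to constant unit fields, so that $D=1$ and $H=0$. It shows that the mean of the gradients $f'(z_t)$, $t\in\mathcal N_N$, has norm at most $\epsilon$. By Lemma 1,

$$\|z_t-z_1\|^2\le144r^2N^3\le6\epsilon N^{7/2}/L\le\delta^2.$$

Hence $\gamma_\delta(z_1)\le\epsilon$. Further, $\delta^2\le6\epsilon(2N)^{7/2}/L$, and so

$$\frac{\epsilon\delta}{Lr^3}=\frac{(24(J+1))^{3/2}\,\delta\sqrt{L/\epsilon}}{N^{3/4}}=O\big((J+1)^{3/2}N\big).$$

Now (3.4) follows from Item 1 of Theorem 1. $\square$

For $\kappa=1$ we get $\|f'(z_1)\|\le\epsilon$ in $O(1+\Delta L^{1/2}\epsilon^{-3/2})$ calls, which is the classical bound. For fixed $\delta$ and $\epsilon\to0$, the exponent $\frac32$ is replaced by $\frac97$.

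## 4. Global efficiency on field-dominated functions

### 4.1. Problem classes

**Definition 1.** *Let $\nu\in[0,1]$, $D>0$ and $\Lambda\ge1$. We call $f$* field-dominated, *and write $f\in\mathcal W_\nu(D,\Lambda)$, if (1.2) holds on $\mathcal L$ for some field satisfying (2.5) with $H=\Lambda D^{1-\nu}$.*

The parameter $\Lambda$ is dimensionless. The class grows with both $D$ and $\Lambda$.

*Example 1. Star-convex functions.* Let $f$ be star-convex with respect to a minimizer $x^*$, and let $\|x-x^*\|\le D$ on $\mathcal L$. Then (1.2) holds with $w(x)=x-x^*$. Hence $f\in\mathcal W_1(D,1)$. $\square$

*Example 2. Gradient dominated functions of degree one.* Let $f(x)-f^*\le D\|f'(x)\|$ on $\mathcal L$. Take $w=Df'/\|f'\|$, with $w=0$ at stationary points. Then $f\in\mathcal W_0(D,2)$. Conversely, every function in $\mathcal W_\nu(D,\Lambda)$ satisfies this inequality. $\square$

*Example 3. Nonlinear transformations of star-convex functions.* Let $f(x)=\phi(u(x))$, where $\phi$ is star-convex with respect to a minimizer $u^*$, and $u$ is a bijection of $\mathbb R^n$ with differentiable inverse $v$. Suppose that $u$ is $\beta$-Lipschitz on $\mathcal L$, and that for $a,b\in u(\mathcal L)$

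$$\|a-u^*\|\le\rho,\qquad\|v'(a)\|\le\sigma,\qquad\|v'(a)-v'(b)\|\le M\|a-b\|^\nu.$$

Put $w(x)=v'(a)(a-u^*)$, where $a=u(x)$. Since $\phi=f\circ v$,

$$f(x)-f^*\le\langle\phi'(a),a-u^*\rangle=\langle f'(x),w(x)\rangle.$$

Moreover, $\|w(x)\|\le\sigma\rho$, and for $b=u(y)$ we have

$$\|w(x)-w(y)\|\le\sigma\|a-b\|+M\rho\|a-b\|^\nu\le(2\sigma\rho^{1-\nu}+M\rho)\beta^\nu\|x-y\|^\nu.$$

Thus $f\in\mathcal W_\nu(\sigma\rho,\Lambda)$ with $\Lambda=\max\{1,(\sigma\beta)^\nu(2+M\rho^\nu/\sigma)\}$. $\square$

### 4.2. Rate of convergence

We use one process for all these classes. Choose $r_0>0$, and for $j\ge0$ let

$$\boxed{\ x_{j+1}=\text{the point } z_N \text{ returned by (3.1) from } x_j,\ \text{ with } r=r_j\equiv8^{-j}r_0,\ N=4^j.\ } \tag{4.1}$$

For $T\ge1$, denote

$$\mathcal K(T)=\max\Big\{1,\Big(\frac{T^\nu}\Lambda\Big)^{1/\bar\nu}\Big\},\qquad E(T)=\frac{LD^3}{T^2\,\mathcal K(T)^{3/2}}.$$

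If $T^\nu\le\Lambda$, then $E(T)=LD^3T^{-2}$. Otherwise,

$$E(T)=\begin{cases}LD^3\Lambda^3\,T^{-(2+3\nu)},&\nu\le\frac12,\\[2pt] LD^3\Lambda^{3/(2\nu)}\,T^{-7/2},&\nu\ge\frac12.\end{cases}$$

**Theorem 3.** *Let $f\in\mathcal W_\nu(D,\Lambda)$, $r_0\le D$ and $f(x_0)-f^*\le300LD^3$. Then for every $T\ge1$, after $O(T\ln^3(T+1))$ calls, process (4.1) has produced a point $x$ with*

$$f(x)-f^*\le O(\ln(T+1))\,E(T).$$

*The constants depend only on $D/r_0$. In particular, the residual after $k$ calls is $\tilde O(E(k))$.*

*Proof.* The function $\mathcal K$ is continuous and nondecreasing. It satisfies $\mathcal K(1)=1$ and $\mathcal K(cT)\le c\mathcal K(T)$ for $c\ge1$; in particular, $\mathcal K(T)\le T$. Define $T_j\ge1$ and $K_j=\mathcal K(T_j)$ by the equation

$$T_j\sqrt{K_j}=D/r_j.$$

The listed properties give

$$T_0\le D/r_0,\qquad4T_j\le T_{j+1}\le8T_j,\qquad K_j\le(D/r_j)^{2/3}=(D/r_0)^{2/3}4^j. \tag{4.2}$$

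We claim that

$$f(x_{j+1})-f^*\le O(j+1)\frac{Lr_j^2D}{\sqrt{K_j}}=O(j+1)Lr_j^3T_j=O(j+1)E(T_j). \tag{4.3}$$

Consider the output cycle of stage $j$. By monotonicity and (1.2),

$$f(x_{j+1})-f^*\le\langle f'(z_t),w(z_t)\rangle\quad\text{for all }t.$$

If $K_j=1$, take $t=1$. This step is null, so the right-hand side is at most $11Lr_j^2D$.

If $K_j>1$, let $s$ be the largest power of two not exceeding $\min\{K_j,4^j\}$. Then $K_j=O(s)$ by (4.2). Also, $r_j\sqrt s\le D/T_j$ and $s^{\bar\nu}\le T_j^\nu/\Lambda$. Hence the bracket in (3.3) is at most

$$D+\Lambda D^{1-\nu}\,(12D/T_j)^\nu\,T_j^\nu/\Lambda\le13D.$$

Since $J=2j$, we get (4.3).

Let us count the calls. By (3.2), stage $0$ has at most $1+600(D/r_0)^3$ steps. By (3.2), (4.2) and (4.3), stage $j\ge1$ has at most

$$4^j+O(j)\,T_{j-1}(r_{j-1}/r_j)^3=O(jT_j)$$

steps. The numbers $T_j$ grow geometrically, so stages $0,\dots,j$ need $O((j+1)^3T_j)$ calls in total.

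Take the first $j$ with $T_j\ge T$. Then $T_j=O(T)$, $j+1=O(\ln(T+1))$ and $E(T_j)\le E(T)$. This proves the main assertion. The last one follows from $E(T/c)\le c^{7/2}E(T)$ for $1\le c\le T$. $\square$

The two conditions on the starting data are mild. We can ensure $r_0\le D$ by enlarging $D$, and a larger initial residual affects only the cost of stage $0$.

A large residual can also be reduced beforehand, as in [18, Theorem 6]. By [18, Lemma 7], a cubic Newton step $x\to x_+$ with parameter $L$ satisfies $f(x)-f(x_+)\ge\|f'(x_+)\|^{3/2}/(12\sqrt L)$. Hence the ratio $\omega=(f(x)-f^*)/(144LD^3)$ obeys $\omega_+\le\omega^{2/3}$, and a doubly logarithmic number of steps gives $\omega\le2$.

## 5. Implementation issues

In this section we prove Proposition 1. Replacing $f$ by $f(r\,\cdot)/(Lr^3)$, and $x,d$ by $x/r,d/r$, we may assume that $L=r=1$.

### 5.1. Solving the local proximal problem

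Define

$$\varphi_y(z)=f(z)+10\|z-y\|^2,\qquad F(y)=\min_{\|z-y\|\le1}\varphi_y(z).$$

This problem need not be convex, and we have no bound on $\|f''\|$. However, we need its accurate solution only in a case where Newton's method converges quadratically.

**Lemma 3.** *Let $y\in\mathbb R^n$, $c\in\mathbb R$ and $0<\eta\le\frac1{12}$. In $O(\ln\ln\frac1\eta)$ calls we can obtain one of the following outcomes:*

*(a) a point $z$ with $\|z-y\|\le2$ and $f(z)\le c-1$;*

*(b) a guarantee that $F(y)>c$;*

*(c) a point $z$ with $\|z-y\|\le0.52$, $\|\varphi_y'(z)\|\le\eta$, $f''(z)\succeq-6I$ and*

$$c-\tfrac52\le\varphi_y(z)\le\min\{f(y),F(y)+\eta^2\}.$$

*Proof.* Compute a global minimizer $\bar h$ of $q_y$ on the ball $\|h\|\le2$. This is a standard trust-region subproblem [5, Chapter 7]. If $f(y+\bar h)\le c-1$, we have (a). Otherwise, (2.1) gives

$$q_y(h)\ge c-\tfrac73\qquad\text{for all }\|h\|\le2. \tag{5.1}$$

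Next, check the conditions

$$f''(y)\succeq-5I,\qquad\big\|(f''(y)+20I)^{-1}f'(y)\big\|\le\tfrac12. \tag{5.2}$$

We show that they hold whenever $F(y)\le c$. Let $h$ minimize $q_y(h)+10\|h\|^2$ on the unit ball. By (2.1), the minimal value is at most $c+\frac16$. Together with (5.1), this gives $\|h\|\le\frac12$. For any unit vector $e$,

$$\langle f''(y)e,e\rangle=q_y(h+e)+q_y(h-e)-2q_y(h)\ge2(c-\tfrac73)-2(c+\tfrac16)=-5.$$

Since $h$ is an interior minimizer, $h=-(f''(y)+20I)^{-1}f'(y)$. So (5.2) holds. Thus, if (5.2) fails, we have (b).

Suppose now that (5.2) holds. On the unit ball centered at $y$ we have $f''\succeq-6I$ and $\varphi_y''\succeq14I$. Apply the standard Newton method to $\varphi_y$ from $p_0=y$, and put $\rho_i=\|p_{i+1}-p_i\|$. Then $\rho_0\le\frac12$. As long as the iterates stay in this ball, (2.1) gives

$$\|\varphi_y'(p_{i+1})\|\le\tfrac12\rho_i^2,\qquad\rho_{i+1}\le\tfrac1{28}\rho_i^2,\qquad\varphi_y(p_{i+1})\le\varphi_y(p_i)-7\rho_i^2+\tfrac16\rho_i^3.$$

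By induction, $\rho_i\le\frac12\,56^{-i}$. Hence all iterates lie within distance $0.52$ of $y$, and the values $\varphi_y(p_i)$ do not increase.

The convergence is quadratic, so after $O(\ln\ln\frac1\eta)$ steps we reach a point $z$ with $\|\varphi_y'(z)\|\le\eta$. Strong convexity gives $\varphi_y(z)\le F(y)+\eta^2/28$. Finally, (5.1) and (2.1) give $\varphi_y(z)\ge f(z)\ge c-\frac52$. This is (c). $\square$

### 5.2. Search along the segment

*Proof of Proposition 1.* Put $c=f(x)$ and $y_t=x+td$ for $t\in[0,1]$. Let $\eta$ be the largest number of the form $2^{-i}$, with integer $i$, such that

$$\eta\le\frac1{12(1+\|d\|^2)}.$$

We apply Lemma 3 at certain points $y_t$. If outcome (a) ever occurs, we return its point and declare a serious step. All required properties then hold. Assume from now on that it never occurs.

Call a tested value $t$ *low* if the outcome is (c) and its point $z$ satisfies $\varphi_{y_t}(z)\le c-3t$. Otherwise call it *high*. For a high value, both possible outcomes imply

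$$F(y_t)>c-3t-\eta^2. \tag{5.3}$$

The value $t=0$ is low, since $F(x)\le c$ excludes (b), and (c) gives $\varphi_x(z)\le f(x)$. The value $t=1$ is high, since $c-\frac52>c-3$. Therefore $\log_2\frac1\eta$ bisections produce a low value $a$ and a high value $b=a+\eta$. We return the point $z$ computed at $y_a$ and declare a null step. The total number of calls is $O(\ell\ln\ell)$.

We have $f(z)\le\varphi_{y_a}(z)\le c$, $\|z-x\|\le\|d\|+1$ and $f''(z)\succeq-6I$. The identity

$$f'(z)=20(y_a-z)+\varphi_{y_a}'(z) \tag{5.4}$$

gives $\|f'(z)\|\le10.4+\eta\le11$.

Since $\eta\|d\|\le\frac1{24}$, we also have $\|z-y_b\|\le1$. Thus, by (5.3),

$$c-3b-\eta^2<F(y_b)\le\varphi_{y_b}(z)\le c-3a+20\eta\langle y_a-z,d\rangle+10\eta^2\|d\|^2.$$

Dividing by $\eta$ and using (5.4), we conclude that

$$\langle f'(z),d\rangle\ge-3-\eta\big(1+\|d\|+10\|d\|^2\big)\ge-4.\qquad\square$$

## 6. Lower complexity bounds

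Consider deterministic methods with starting point $x_0=0$ that call the oracle at $x_1,\dots,x_k$. The last of these points is the answer. The method may know all parameters of the problem class.

### 6.1. A family of difficult functions

Fix integers $k,m$ and a real number $K$ with $1\le m\le K\le k$, and put $T=20k$. Fix a nondecreasing $C^\infty$ function $\theta$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Define

$$a(\tau)=\sum_{l\in\mathbb Z}\theta\Big(3-\frac{|\tau-lT|}m\Big),\qquad A(\tau)=\int_0^\tau a(\sigma)\,d\sigma,\qquad P=A(T)\ge4.$$

The function $a$ is smooth and $T$-periodic, with values in $[0,1]$. It vanishes at distance $3m$ or more from $T\mathbb Z$. Also,

$$A(lT+\tau)=lP+\tau\qquad(l\in\mathbb Z,\ |\tau|\le2m). \tag{6.1}$$

Put

$$\Theta(y)=\sum_{l\ge0}\theta(y-lP),\qquad\chi(t)=\int_{-1}^t\theta(2\sigma+2)\,d\sigma.$$

Then $\chi\ge0$, $\chi=0$ on $(-\infty,-1]$, and $\chi\le\chi'$ on $(-\infty,0]$. On $[-\frac12,\infty)$ we have $\chi'=1$ and $\chi\ge\frac18$.

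For orthonormal vectors $e_0,\dots,e_T\in\mathbb R^n$, let

$$\tau(x)=\langle e_0,x\rangle/\sqrt K,\qquad y_i(x)=A(\tau(x)-i)-\langle e_i,x\rangle\quad(1\le i\le T),$$

$$h(x)=-\tau(x)+2\sum_{i=1}^T\Theta(y_i(x)),\qquad f(x)=T\chi\big(h(x)/T\big).$$

Along the field

$$p(x)=\sqrt K\,e_0+\sum_{i=1}^Ta(\tau(x)-i)\,e_i$$

the derivative of $\tau$ is $1$, and the derivative of each $y_i$ is $0$. Hence

$$\langle h'(x),p(x)\rangle=-1\qquad\text{for all }x. \tag{6.2}$$

**Lemma 4.** *There is an absolute constant $C\ge1$ with the following properties.*

1. *The Hessian of $f$ is $C$-Lipschitz, $f^*=0$, and $f(0)\le T$.*
2. *Inequality (1.2) holds on $\mathcal L$ with $w=-Tp$.*
3. *For all $x\ne y$ and $\nu\in[0,1]$,*
$$\|p(x)\|\le3\sqrt K,\qquad\|p(x)-p(y)\|\le Cm^{1/2-\nu}K^{-\nu/2}\|x-y\|^\nu.$$

*Proof.* For any $\tau$, at most $7m$ of the numbers $\tau-i$ lie in the support of $a$. Also, $|a'|,|a''|=O(1/m)$.

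Let dots denote derivatives along a unit direction. Since $|\dot\tau|\le K^{-1/2}$ and $m\le K$, the vector $(y_i)$ satisfies

$$\|\dot y\|\le4,\qquad\sum_i|\ddot y_i|=O(1),\qquad\sum_i|\dddot y_i|=O(1).$$

The first three derivatives of $\Theta$ and $\chi$ are bounded by absolute constants. Hence $\dot h=O(\sqrt T)$, and

$$\ddot h=2\sum_i(\Theta''\dot y_i^2+\Theta'\ddot y_i)=O(1),\qquad\dddot h=2\sum_i(\Theta'''\dot y_i^3+3\Theta''\dot y_i\ddot y_i+\Theta'\dddot y_i)=O(1).$$

Therefore

$$\dddot f=\chi'\dddot h+3\chi''\dot h\ddot h/T+\chi'''\dot h^3/T^2=O(1).$$

The third derivative is a symmetric form, so this bounds the Lipschitz constant of $f''$.

If $\tau(x)\ge T$ and all $\langle e_i,x\rangle$, $i\ge1$, are large, then $h(x)\le-T$ and $f(x)=0$. Also, $h(0)=0$, so $f(0)=T\chi(0)\le T$. This proves Item 1.

On $\mathcal L$ we have $h\le0$. Hence, by (6.2), $f\le T\chi'(h/T)=\langle f',-Tp\rangle$. This is Item 2.

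Finally, $\|p\|^2\le K+7m\le9K$. The vector $(a(\tau-i))_i$ has norm $O(\sqrt m)$, and its derivative in $\tau$ has norm $O(1/\sqrt m)$. Thus

$$\|p(x)-p(y)\|\le C\sqrt m\,\min\Big\{1,\frac{\|x-y\|}{m\sqrt K}\Big\},$$

and Item 3 follows from $\min\{1,t\}\le t^\nu$. $\square$

The next proof uses a resisting oracle in the sense of [17].

**Lemma 5.** *Let $n\ge21k+1$. For every deterministic method there are vectors $e_0,\dots,e_T$ such that*

$$h(x)\ge-T/2\qquad\text{whenever }\|x-x_k\|\le m^{3/2}.$$

*Proof.* Suppose that $\langle e_i,x\rangle=0$. Then the term $\Theta(y_i)$ is constant near $x$ unless $A(\tau(x)-i)\in lP+[\frac14,\frac34]$ for some $l\ge0$. By (6.1) and monotonicity of $A$, this means that $\tau(x)-i-lT\in[\frac14,\frac34]$. At most one index $i\in\{1,\dots,T\}$ has the latter property. We call it *active* at $x$.

Fix $e_0$ in advance. Suppose that at the call $x_t$ there is an active index whose vector has not been chosen. Choose this vector orthogonal to $x_1,\dots,x_t$ and to all vectors chosen earlier. In answering any call, treat each term with an unchosen vector as the constant $\Theta(A(\tau(x_t)-i))$.

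After the last call, complete the orthonormal system by vectors orthogonal to $x_1,\dots,x_k$. The dimension allows all these choices. A vector chosen after call $t$ is orthogonal to $x_t$, and its index is not active there. Hence all answers are correct for the resulting function.

At most $k$ of the vectors $e_1,\dots,e_T$ are not orthogonal to $x_k$. So, if $\|x-x_k\|\le m^{3/2}$, at most $k+m\le2k$ indices $i\ge1$ satisfy $\langle e_i,x\rangle>m$. Call these indices *exceptional*.

Put $\tau=\tau(x)$. If $\tau\le0$, then $h(x)\ge0$. Otherwise, consider the positive integers $j\le\tau-m-1$. There are at least $\tau-m-2$ of them. Write each as $j=i+lT$ with $1\le i\le T$ and $l\ge0$. The index $i$ is exceptional for at most

$$2k(\tau/T+1)\le\tau/2+2k$$

of these integers. For every other one, (6.1) gives

$$y_i(x)\ge A(lT+m+1)-m=lP+1,$$

so $\theta(y_i(x)-lP)=1$. Consequently,

$$h(x)\ge-\tau+2\big(\tau/2-m-2-2k\big)\ge-10k=-T/2.\qquad\square$$

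### 6.2. Optimality of the estimates

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ for which the following statements hold.*

1. *Let $L\delta^2\ge C_1\epsilon$ and $\Delta\ge C_1\epsilon\delta$. Suppose that a deterministic method ensures $\gamma_\delta\le\epsilon$ in every dimension, for all functions satisfying Assumption 1 and $f(0)-f^*\le\Delta$. Then its worst-case number of calls is at least*
$$c_1\,\Delta L^{2/7}\delta^{-3/7}\epsilon^{-9/7}.$$

2. *Let $L,D>0$, $\nu\in[0,1]$, $\Lambda\ge C_1$, $k\ge1$ and $n\ge21k+1$. For every deterministic method there is a function $f\in\mathcal W_\nu(D,\Lambda)$, satisfying Assumption 1 and $f(0)-f^*\le LD^3$, such that*
$$f(x_k)-f^*\ge c_1E(k).$$

*Proof.* Take $C_1=920C$. For $r>0$, the function

$$f_r(x)=\frac{Lr^3}Cf(x/r)$$

has an $L$-Lipschitz Hessian. A method for $f_r$ induces a method for $f$, and we apply Lemma 5 to the latter.

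*Item 1.* Choose

$$K=m=\Big\lfloor\Big(\frac{L\delta^2}{4C\epsilon}\Big)^{2/7}\Big\rfloor\ge1,\qquad r=\frac\delta{m^{3/2}},\qquad k=\Big\lfloor\frac{m\Delta}{920\,\epsilon\delta}\Big\rfloor\ge m.$$

Then $Lr^3/C\le4\cdot2^{7/2}\epsilon\delta/m\le46\epsilon\delta/m$. Hence $f_r(0)\le\Delta$.

On the ball $B=\{x:\|x-x_k\|\le m^{3/2}\}$ we have $f'=h'$ by Lemma 5, and $|\tau(x)-\tau(x_k)|\le m$. Let $\mathcal I$ consist of those $i\in\{1,\dots,T\}$ for which $\tau(x_k)-i$ is within $4m$ of $T\mathbb Z$. Then $|\mathcal I|\le9m$. Put

$$\bar p=\sqrt m\,e_0+\sum_{i\in\mathcal I}e_i,\qquad\|\bar p\|<4\sqrt m.$$

For $x\in B$, the vector $\bar p-p(x)$ is a nonnegative combination of $e_1,\dots,e_T$. Since $\langle h'(x),e_i\rangle\le0$ for $i\ge1$, (6.2) gives $\langle f'(x),\bar p\rangle\le-1$ on $B$.

Thus every convex combination of gradients of $f$ on $B$ has norm at least $1/\|\bar p\|$. For the function $f_r$ this means

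$$\gamma_\delta(rx_k)>\frac{Lr^2}{4C\sqrt m}=\frac{L\delta^2}{4Cm^{7/2}}\ge\epsilon.$$

So $k$ calls are not enough, and $k$ has the required order.

*Item 2.* Choose

$$K=\max\big\{1,(C_1k^\nu/\Lambda)^{1/\bar\nu}\big\}.$$

Then $K\le k$ and $K\le C_1^2\mathcal K(k)$. Take $m=1$ if $\nu<\frac12$, and $m=\lfloor K\rfloor$ otherwise. In both cases $m^{1/2-\nu}\le2K^{1/2-\bar\nu}$.

By Lemma 4, the field $w=-Tp$ is bounded by $D_0=60k\sqrt K$. Its Hölder constant is at most

$$2CT\,K^{1/2-\bar\nu-\nu/2}=\tfrac23C(60k)^\nu K^{-\bar\nu}D_0^{1-\nu}\le\frac{40C}{C_1}\Lambda D_0^{1-\nu}\le\Lambda D_0^{1-\nu}.$$

Put $r=D/D_0$. The field $rw(x/r)$ shows that $f_r\in\mathcal W_\nu(D,\Lambda)$. Also, $f_r(0)\le Lr^3T\le LD^3$. By Lemma 5,

$$f_r(rx_k)\ge\frac{Lr^3T}{8C}=\frac{20}{8\cdot60^3\,C}\cdot\frac{LD^3}{k^2K^{3/2}}\ge c_1E(k).\qquad\square$$

## 7. Discussion

The table compares the rates after $k$ calls, with logarithmic factors omitted.

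| Problem class | Criterion | From [18] | This paper |
|---|---|---|---|
| General nonconvex | $\gamma_\delta$, fixed $\delta$ | $k^{-2/3}$ | $k^{-7/9}$, optimal |
| $\mathcal W_\nu$, $0\le\nu\le\frac12$ | $f-f^*$ | $k^{-2}$ | $k^{-(2+3\nu)}$, optimal |
| $\mathcal W_\nu$, $\frac12\le\nu\le1$ | $f-f^*$ | $k^{-2}$ | $k^{-7/2}$, optimal |

The three classes that share the rate $k^{-2}$ in [18] therefore behave differently. For gradient dominated functions of degree one, Theorem 4 with $\nu=0$ shows that cubic regularization is already optimal. Any positive Hölder exponent of the dominating field allows a faster rate. Star-convex functions, and their transformations with $\frac12$-Hölder Jacobian as in Example 3, admit the same exponent as convex functions. The single process (4.1) attains all these rates.

Our scheme asks for slightly more than that of [18]. It uses the constant $L$, and it calls the oracle outside the level set. Each step stays within distance $12r\sqrt N$ of the current point, so the Lipschitz condition is needed only on a convex set containing this neighborhood of $\mathcal L$. In process (4.1) the radius never exceeds $12r_0$.

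Three questions are left open. We have not determined which logarithmic factors are necessary. Theorem 4 does not cover randomized methods. Finally, its lower bound for $\nu<\frac12$ concerns the whole class $\mathcal W_\nu(D,\Lambda)$ with $\Lambda\ge C_1$, and transformations of convex functions may admit a faster rate.
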